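# On the convergence rate of monotone schemes driven by a bounded noise for Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the error estimate of Barles and Jakobsen for monotone approximations of stationary Hamilton-Jacobi-Bellman equations in $\mathbb R^N$. The scheme need only be consistent with an equation in which Brownian motion is replaced by a noise with small jumps and the same first three moments. For bounded Lipschitz data and a large enough discount, it follows that the classical control scheme converges with every order below $1/2$ in the time step, instead of $1/4$. The coefficients may be variable and degenerate, and the dimension and the compact control set are arbitrary. The order $1/2$ cannot be exceeded in general, and we do not prove that it is attained. Hölder data, small discounts and fully discrete schemes are also treated.

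**Mathematics Subject Classification.** 65N15, 49L25, 93E20, 41A25.

**Keywords and phrases.** Hamilton-Jacobi-Bellman equation, viscosity solution, monotone scheme, semi-Lagrangian scheme, convergence rate.

## 1. Introduction

The value function of a discounted control problem for a diffusion is the viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation. Monotone, stable and consistent schemes converge to it [5]. When the diffusion degenerates, the value function is in general at most Lipschitz continuous, and the speed of convergence is much harder to determine.

The equation studied here is
$$F(x,u,Du,D^2u)=0\quad\text{in }\mathbb R^N,\tag{1}$$
$$F(x,t,p,X)=\sup_{\vartheta\in\Theta}\Big\{-\tfrac12\operatorname{tr}[\sigma^\vartheta(x)\sigma^\vartheta(x)^TX]-b^\vartheta(x)\cdot p+c^\vartheta(x)t-f^\vartheta(x)\Big\}.$$
The set $\Theta$ is a compact metric space, $\sigma^\vartheta$ is an $N\times P$ matrix, and the data are continuous in $(x,\vartheta)$. A scheme is written as
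$$S(h,x,u_h(x),[u_h]^h_x)=0\quad\text{in }\mathbb R^N,\tag{2}$$
where $[u_h]_x^h$ stands for the values of $u_h$ used at $x$.

The first rates for degenerate second-order equations are due to Krylov [12, 13], who built smooth subsolutions by shaking the coefficients and mollifying. Barles and Jakobsen [2] made this into a general theorem. For a convex monotone scheme that is stable under shaking, a consistency error $h^k|v|_{n,\delta_0}$ gives the order $k/(n+\delta_0)$ when the solutions are Lipschitz. They later removed the stability assumption, with a weaker bound on one side [3, 4]. Krylov [14] obtained the order $1/2$ in the mesh size for a class of finite difference schemes.

The first application in [2] is the control scheme of Menaldi [15] and of Camilli and Falcone [8],
$$u_h(x)=\min_{\vartheta\in\Theta}\Big\{(1-hc^\vartheta(x))\,\mathbb E\,u_h\big(x+hb^\vartheta(x)+\sqrt h\,\sigma^\vartheta(x)\xi\big)+hf^\vartheta(x)\Big\},\tag{3}$$
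where $\xi$ is a bounded random vector with the first three moments of a standard Gaussian. The order obtained there is $1/4$. To our knowledge this is still the best published two-sided bound for general degenerate problems with Lipschitz data.

The same order is found for time-dependent problems in [10, 11], and on one side for Dirichlet problems in [18]. Picarelli and Reisinger [16] improve one side by using a $\xi$ that matches more Gaussian moments, while the other side stays at $1/4$. For Peng's central limit theorem on the real line, a problem with constant coefficients, Song [17] has recently obtained the order $1/2$ up to a logarithm.

We prove that (3) converges with every order below $1/2$ when the data are bounded and Lipschitz and the discount is large enough (Theorem 3.3). This follows from Theorem 2.5, which contains the main theorem of [2] and has a weaker consistency condition.

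Here is the idea. On a subsolution mollified at scale $\varepsilon$, the truncation error of (3) is of order $h\varepsilon^{-3}$, and balancing it with $\varepsilon$ gives $h^{1/4}$. This calculation ignores two facts. The fourth derivatives in the error for the control $\vartheta$ are taken only along the range of $\sigma^\vartheta$. Moreover, the subsolution satisfies the inequality for $\vartheta$ with some slack. We construct a smooth subsolution, within $C\varepsilon$ of $u$, such that for all controls at once
$$|\text{fourth derivatives along }\sigma^\vartheta|\le \varepsilon^{-2-2\eta}\,(\text{slack for }\vartheta),$$
with $\eta>0$ as small as we wish. The slack then absorbs the truncation error as soon as $\varepsilon$ is slightly larger than $\sqrt h$.

The difficulty is that the range of $\sigma^\vartheta$ may change arbitrarily along a controlled trajectory. We handle this by an induction over time scales, with smoothing kernels adapted to the covariance that the trajectory has accumulated.

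Several tools are borrowed. Shaking, and the exchange of roles between equation and scheme, come from [2, 12, 13]. We also use sup-convolution [9], Edgeworth expansions [6], and the determinant-doubling count familiar from linear bandits [1]. Moving a perturbation along the directions of the noise is in the spirit of Bismut [7]. The new ingredients are Propositions A.1 and A.2.

Section 2 contains the general theorem. Sections 3 and 4 apply it to (3) and to its fully discrete version. The subsolutions are constructed in the two appendices.

## 2. The main result

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\partial_v=v\cdot D$. For functions, $|\phi|_0$ is the supremum norm, $[\phi]_\delta$ is the Hölder seminorm, $|\phi|_\delta=|\phi|_0+[\phi]_\delta$, and $|\phi|_{n,\delta}=\sum_{i\le n}|D^i\phi|_0+[D^n\phi]_\delta$. Constants $C$ never depend on $h$ or $\varepsilon$.

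The assumptions on (1) are those of [2].

**(A1)** There are $M>0$ and $\delta\in(0,1]$ such that $|\sigma^\vartheta|_1,|b^\vartheta|_1,|c^\vartheta|_\delta,|f^\vartheta|_\delta\le M$ for all $\vartheta$.

**(A2)** There is $\lambda>0$ such that $c^\vartheta\ge\lambda$ for all $\vartheta$.

Set
$$\lambda_0=\sup_{x\ne y,\ \vartheta}\frac{\frac12|\sigma^\vartheta(x)-\sigma^\vartheta(y)|^2+(b^\vartheta(x)-b^\vartheta(y))\cdot(x-y)}{|x-y|^2}\ge0,\qquad \delta_*=\min\Big(\delta,\frac{\lambda}{\lambda_0}\Big),$$
with $\delta_*=\delta$ if $\lambda_0=0$. Let $\bar\delta=\delta_*$ if $\lambda\ne\delta\lambda_0$, and let $\bar\delta$ be any number in $(0,\delta)$ otherwise. We recall two results.

**Theorem 2.1** ([2], Theorems 2.1 and 2.2). *Under (A1) and (A2), bounded continuous viscosity sub- and supersolutions of (1) are ordered. There is a unique bounded continuous viscosity solution $u$, and $|u|_{\bar\delta}<\infty$.*

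**Lemma 2.2** (Krylov; see [2], Lemmas 2.6 and 2.7). *Under (A1) and (A2), for $0<\varepsilon\le1$ there is a smooth subsolution $v$ of (1) with $|v|_{\bar\delta}\le C$ and $|v-u|_0\le C\varepsilon^{\bar\delta}$.*

We keep the following conditions of [2], with their numbering. Here $\rho_\varepsilon$ is a standard mollifier supported in $\{|e|\le\varepsilon\}$.

**(C1)** (Monotonicity) There is $\bar\lambda>0$ such that $S(h,x,t+m,[v+m]_x^h)\ge S(h,x,t,[w]_x^h)+\bar\lambda m$ whenever $m\ge0$ and $v\le w$ are bounded.

**(C2)** (Regularity) For $\phi\in C_b(\mathbb R^N)$, the map $x\mapsto S(h,x,\phi(x),[\phi]^h_x)$ is bounded and continuous. The map $t\mapsto S(h,x,t,[\phi]_x^h)$ is uniformly continuous on bounded sets, uniformly in $x$.

**(C3)** (Convexity) For $\gamma\in(0,1]$ and $|v|_\gamma<\infty$, there is $K$, depending only on $\gamma$ and a bound for $|v|_\gamma$, such that
$$\int S(h,x,v(x-e),[v(\cdot-e)]^h_x)\rho_\varepsilon(e)\,de\ge S(h,x,v*\rho_\varepsilon(x),[v*\rho_\varepsilon]_x^h)-K\varepsilon^\gamma .$$

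**(C5)** (Translations) $S(h,y,t,[v]^h_{y-e})=S(h,y,t,[v(\cdot-e)]^h_y)$ for $v\in C_b(\mathbb R^N)$ and $|e|\le1$.

**Lemma 2.3** ([2], Lemma 2.3). *Under (C1) and (C2), a bounded continuous subsolution of (2) lies below every bounded continuous supersolution.*

**Assumption 2.4.** *There is $\tilde\delta\in(0,\bar\delta]$ such that, for small $h$ and $0\le\varepsilon\le1$, the shaken scheme*
$$\max_{|e|\le\varepsilon}S(h,x+e,u_h^\varepsilon(x),[u^\varepsilon_h]^h_x)=0\tag{4}$$
*has a solution with $|u_h^\varepsilon|_{\tilde\delta}\le C$ and $|u_h^\varepsilon-u_h^0|_0\le C\varepsilon^{\tilde\delta}$.*

It remains to replace the consistency condition. A *noise of range $\ell\ge0$* is a functional on functions of $\xi\in\mathbb R^P$ of the form
$$\mathcal A\phi=\tfrac12\operatorname{tr}[QD^2\phi(0)]+\int(\phi(\xi)-\phi(0))\,\pi(d\xi).$$
Here $Q\ge0$, $\pi$ is a finite positive measure on $\{|\xi|\le\ell\}$, and
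$$\int\xi\,d\pi=0,\qquad Q+\int\xi\xi^Td\pi=I,\qquad\int\xi^{\otimes3}d\pi=0.\tag{5}$$
The Brownian noise, $Q=I$ and $\pi=0$, has range $0$. With the coefficients frozen at $z$, put
$$L_{\mathcal A}^{\vartheta,z}v(x)=\mathcal A\big[\xi\mapsto v(x+\sigma^\vartheta(z)\xi)\big]+b^\vartheta(z)\cdot Dv(x),$$
$$F_{\mathcal A}^{\vartheta,z}v(x)=-L_{\mathcal A}^{\vartheta,z}v(x)+c^\vartheta(z)v(z)-f^\vartheta(z).$$

**(C4′)** (Consistency up to a change of noise) There are an integer $n\ge1$, numbers $\delta_0\in(0,1]$ and $k,\bar K>0$, noises $\mathcal A_h$ of range $\ell_h\to0$, and continuous maps $e_h^\vartheta:\mathbb R^N\to\mathbb R^N$ with $|e^\vartheta_h|_0\le\ell_h$, such that
$$\Big|S(h,x,v(x),[v]_x^h)-\sup_{\vartheta}F^{\vartheta,x}_{\mathcal A_h}v\big(x+e_h^\vartheta(x)\big)\Big|\le\bar K|v|_{n,\delta_0}h^k$$
for all $x$ and all bounded smooth $v$ with bounded derivatives.

**Theorem 2.5** (Convergence rate for HJB). *Assume (A1), (A2), (C1), (C2) and (C4′). Let $u$ solve (1), let $u_h\in C_b(\mathbb R^N)$ solve (2), and let $0<\alpha<1$. Then, for small $h$,*
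$$\text{(i)}\qquad u-u_h\le C\big(h^{k/(n+\delta_0)}+\ell_h^{\,\alpha}\big)^{\bar\delta}.$$
*If (C3), (C5) and Assumption 2.4 also hold, then*
$$\text{(ii)}\qquad u_h-u\le C\big(h^{k/(n+\delta_0)}+\ell_h^{\,\alpha}\big)^{\tilde\delta}.$$
*The constant $C$ depends on $\alpha$.*

For $\ell_h=0$, condition (C4′) is condition (C4) of [2], and we recover Theorem 2.5 of that paper. If the change of noise were treated as an ordinary consistency error $\ell_h^2|D^4v|_0$, one would get only $\alpha=1/2$.

Both bounds rest on the next lemma, which is proved in the appendices.

**Lemma 2.6** (Change of noise). *Assume (A1) and (A2). Fix $\gamma\in(0,\delta]$, $\alpha\in(0,1)$ and $C_0$, and let $\varepsilon$ be small. Let $\mathcal A,\mathcal A'$ be noises of range $\varepsilon^{1/\alpha}$, and let $v\in C^2(\mathbb R^N)$ with $|v|_\gamma\le C_0$. Suppose that for each $\vartheta$ and $y$ there is $z$ with $|z-y|\le\varepsilon$ and $F^{\vartheta,z}_{\mathcal A}v(y)\le0$.*

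*Then there is a smooth $w$ with $|w-v|_0\le C\varepsilon^\gamma$ and $|D^jw|_0\le C_j\varepsilon^{\gamma-j}$ for $j\geq1$, such that*
$$F^{\vartheta,z}_{\mathcal A'}w(x)\le0\qquad\text{for all }\vartheta\text{ and all }x,z\text{ with }|x-z|\le\varepsilon.$$
*The constants and the threshold for $\varepsilon$ do not depend on $v,\mathcal A,\mathcal A'$.*

In the next two proofs $\varepsilon=h^{k/(n+\delta_0)}+\ell_h^\alpha$. Thus $h^k\le\varepsilon^{n+\delta_0}$ and $\ell_h\le\varepsilon^{1/\alpha}\le\varepsilon$.

*Proof of bound (i) in Theorem 2.5.*

1. Take $v$ from Lemma 2.2. Apply Lemma 2.6 with $\gamma=\bar\delta$, with $\mathcal A$ Brownian and $\mathcal A'=\mathcal A_h$. The resulting $w$ satisfies $|w-u|_0\le C\varepsilon^{\bar\delta}$ and $|w|_{n,\delta_0}\le C\varepsilon^{\bar\delta-n-\delta_0}$.

2. By (C4′), $S(h,x,w(x),[w]_x^h)\le C\varepsilon^{\bar\delta}$. By (C1), $w-C\varepsilon^{\bar\delta}/\bar\lambda$ is a subsolution of (2). Lemma 2.3 gives $w\le u_h+C\varepsilon^{\bar\delta}$, and (i) follows. □

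*Proof of bound (ii) in Theorem 2.5.*

1. By (4) and (C5), $u_h^\varepsilon(\cdot-e)$ is a subsolution of (2) for $|e|\le\varepsilon$. By (C3), $v_0=u_h^\varepsilon*\rho_\varepsilon$ satisfies $S(h,x,v_0(x),[v_0]^h_x)\le C\varepsilon^{\tilde\delta}$. Assumption 2.4 gives
$$|v_0|_{\tilde\delta}\le C,\qquad |v_0-u_h|_0\le C\varepsilon^{\tilde\delta},\qquad |v_0|_{n,\delta_0}\le C\varepsilon^{\tilde\delta-n-\delta_0}.$$

2. By (C4′) and (A2), for a suitable $C$ the function $v=v_0-C\varepsilon^{\tilde\delta}$ satisfies $F_{\mathcal A_h}^{\vartheta,z}v(z+e^\vartheta_h(z))\le0$ for all $\vartheta$ and $z$. By Brouwer's theorem, every $y$ is of the form $z+e_h^\vartheta(z)$.

3. Apply Lemma 2.6 with $\gamma=\tilde\delta$, with $\mathcal A=\mathcal A_h$ and $\mathcal A'$ Brownian. It gives a subsolution $w$ of (1) with $|w-u_h|_0\le C\varepsilon^{\tilde\delta}$. By Theorem 2.1, $w\le u$. □

## 3. Application 1: Control schemes

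Consider (3), where $\xi$ is a bounded random vector in $\mathbb R^P$ with
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^T=I,\qquad\mathbb E\xi^{\otimes3}=0.\tag{6}$$
The scheme of [2, 8], normalized so as to be consistent with (1), has $\xi$ uniform on the $2P$ points $\pm\sqrt P\,e_m$. Independent random signs are another choice.

For $hM<1$, the right side of (3) is a contraction on $C_b(\mathbb R^N)$, so $u_h$ exists and is unique. Put $[v]_x^h=v(x+\cdot)$ and
$$S(h,y,t,[v]_x^h)=\sup_\vartheta\Big\{\frac{t-(1-hc^\vartheta(y))\,\mathbb Ev(x+hb^\vartheta(y)+\sqrt h\sigma^\vartheta(y)\xi)}{h}-f^\vartheta(y)\Big\}.$$

**Proposition 3.1.** *Assume (A1), (A2) and (6). For small $h$ this scheme satisfies (C1), (C2), (C3) and (C5). It satisfies (C4′) with $n=\delta_0=k=1$ and $\ell_h=C\sqrt h$.*

*Proof.* Conditions (C1), (C2) and (C5) are immediate. Condition (C3) holds with $K=0$, because $S$ is a supremum of affine functions of $(t,v)$.

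Take $\mathcal A_h\phi=h^{-1}\mathbb E[\phi(\sqrt h\xi)-\phi(0)]$ and $e_h^\vartheta=hb^\vartheta$. With $\hat x=x+hb^\vartheta(x)$, Taylor's formula for $v(x)$ at $\hat x$ gives
$$h^{-1}\big(\mathbb Ev(\hat x+\sqrt h\sigma^\vartheta(x)\xi)-v(x)\big)=L^{\vartheta,x}_{\mathcal A_h}v(\hat x)+O(h|v|_{1,1}).$$
In the term containing $c^\vartheta$ we use $\mathbb Ev(\hat x+\sqrt h\sigma^\vartheta(x)\xi)=v(x)+O(h|v|_{1,1})$. This proves (C4′). □

The next lemma is a standard coupling estimate. Its formulation also covers interpolation.

**Lemma 3.2.** *Assume (A1), (A2) and (6). Let $0<\gamma<\delta_*$, $0\le\varepsilon\le1$, $\nu\ge0$, and let $h$ be small. Let $\tilde u$ be a bounded function on a set $\Omega\subset\mathbb R^N$ such that*
$$\tilde u(x)=\inf_{\vartheta,\ |e|\le\varepsilon}\big\{(1-hc^\vartheta(x+e))\,\mathbb E\tilde u(x')+hf^\vartheta(x+e)\big\},$$
$$x'=x+hb^\vartheta(x+e)+\sqrt h\sigma^\vartheta(x+e)\xi+\zeta\in\Omega.$$
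*Here $\zeta=\zeta(x,\vartheta,e)$ is a random vector with $\mathbb E[\zeta\mid\xi]=0$ and $\mathbb E|\zeta|^2\le h\nu^2$. Then*
$$|\tilde u(x)-u_h(y)|\le C(|x-y|+\varepsilon+\nu)^\gamma\qquad(x\in\Omega,\ y\in\mathbb R^N).$$

*Proof.* Choose $\lambda_1>\lambda_0$ with $\gamma\lambda_1<\lambda$. Let $y'=y+hb^\vartheta(y)+\sqrt h\sigma^\vartheta(y)\xi$. Expanding the square gives, for small $h$,
$$\mathbb E|x'-y'|^2\le(1+2\lambda_1h)|x-y|^2+C_1h(\varepsilon^2+\nu^2).$$
Put $\phi(x,y)=\big(|x-y|^2+C_1(\varepsilon^2+\nu^2)/(2\lambda_1)\big)^{\gamma/2}$. By Jensen's inequality, $\mathbb E\phi(x',y')\le(1+\gamma\lambda_1h)\phi(x,y)$.

Let $m=\sup\big(|\tilde u(x)-u_h(y)|-K\phi(x,y)\big)^+$. Subtracting the two equations and using $|u_h|_0\le M/\lambda$, we get
$$|\tilde u(x)-u_h(y)|\le(1-\lambda h)\big(m+K(1+\gamma\lambda_1h)\phi\big)+Ch\phi\le(1-\lambda h)m+K\phi,$$
provided $K(\lambda-\gamma\lambda_1)\ge C$. Hence $m=0$. □

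**Theorem 3.3.** *Assume (A1), (A2) and (6), and let $u,u_h$ solve (1), (3). For every $0<\gamma<\delta_*$ and all small $h$,*
$$|u-u_h|_0\le C_\gamma h^{\gamma/2}.$$
*In particular, if $\delta=1$ and $\lambda\ge\lambda_0$, the scheme converges with every order below $1/2$.*

*Proof.* Fix $\tilde\delta\in(\gamma,\delta_*)$. We may take $\bar\delta\ge\tilde\delta$. Lemma 3.2 with $\zeta=0$ gives $|u_h^\varepsilon-u_h|_0\le C\varepsilon^{\tilde\delta}$. With $\varepsilon=\nu=0$ it gives $|u_h|_{\tilde\delta}\le C$.

The shaken scheme is itself of the form (3), with control $(\vartheta,e)$ and the same $M,\lambda,\lambda_0$. Hence $|u_h^\varepsilon|_{\tilde\delta}\le C$ as well, and Assumption 2.4 holds. Now use Proposition 3.1 and Theorem 2.5 with $\alpha=\gamma/\tilde\delta$. □

**Remark 3.4.** The order $\delta/2$ cannot be exceeded, even when $\lambda_0=0$. Take $N=P=1$, $\Theta=\{0,1\}$, $\sigma^\vartheta=\vartheta$, $b=0$, $c=1/2$, $f=\min(|x|,1)^\delta$ and $\xi=\pm1$.

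A walk started at $x_h=\sqrt h/2$ stays in $\sqrt h(\mathbb Z+\frac12)$, so $u_h(x_h)\ge2x_h^\delta$. The diffusion, however, can move until it reaches $0$ and then stop. Hence $u\le U$ on $(0,\infty)$, where $U$ is the bounded solution of $U-U''=2f$ with $U(0)=0$. Since $U'(0)=2\int_0^\infty e^{-y}f(y)\,dy<2$, we get $(u_h-u)(x_h)\ge h^{\delta/2}/C$ for small $h$.

Our proof does not give the endpoint $\gamma=\delta_*$ in Theorem 3.3.

## 4. Application 2: Fully discrete schemes

Let $\mathcal I$ be multilinear interpolation on the grid $\Omega=\Delta x\,\mathbb Z^N$. The semi-Lagrangian scheme is
$$\tilde u(x)=\min_\vartheta\Big\{(1-hc^\vartheta(x))\,\mathbb E(\mathcal I\tilde u)\big(x+hb^\vartheta(x)+\sqrt h\sigma^\vartheta(x)\xi\big)+hf^\vartheta(x)\Big\},\quad x\in\Omega.\tag{7}$$
For $hM<1$ it has a unique bounded solution, again by contraction.

**Theorem 4.1.** *Assume (A1), (A2) and (6). For every $0<\gamma<\delta_*$ and all small $h$,*
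$$\sup_\Omega|u-\tilde u|\le C_\gamma\Big(\sqrt h+\frac{\Delta x}{\sqrt h}\Big)^\gamma .$$
*For $h=\Delta x$ the error is $O(\Delta x^{\gamma/2})$.*

*Proof.* The interpolation weights are nonnegative and reproduce affine functions. Hence $\mathcal I\tilde u(y)=\mathbb E\tilde u(y+\zeta)$ with $\mathbb E\zeta=0$ and $|\zeta|\le\sqrt N\Delta x$. Apply Lemma 3.2 with $\varepsilon=0$ and $\nu=\sqrt{N/h}\,\Delta x$, and then Theorem 3.3. □

**Remark 4.2.** For $\delta=1$ and $\lambda\ge\lambda_0$ this gives every order below $1/2$ in $\Delta x$. The two-sided order in [10, 16], for the time-dependent analogue of (7), is $1/5$.

## A. Results needed in the proof of Theorem 2.5

Fix $\eta\in(0,1)$ and $C_0\ge1$. In Propositions A.1 and A.2 the constants depend only on $N,\eta,C_0$, and $\varepsilon$ is small in terms of these.

Let $\mathcal L$ be the convex cone of operators
$$L\phi=b\cdot D\phi+\tfrac12\operatorname{tr}[a_0D^2\phi]+\int\big(\phi(\cdot+w)-\phi-w\cdot D\phi\big)\,\pi(dw),$$
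where $b$ and $a_0\ge0$ are constant and $\pi$ is a finite positive measure on $\{|w|\le\varepsilon^{1+\eta}\}$. The drift of $L$ is $b(L)=b$, and its covariance is $a(L)=a_0+\int ww^Td\pi$. These operators commute, and $e^L$ is convolution with a probability measure. We write $\mathsf N[\Sigma]$ for convolution with the centered Gaussian law of covariance $\Sigma$, and $\mathsf N=\mathsf N[\varepsilon^2I]$.

Consider an arbitrary family of pairs $(L^\beta,q^\beta)\in\mathcal L\times C^2(\mathbb R^N)$ with
$$|a(L^\beta)|+|b(L^\beta)|\le C_0,\qquad|q^\beta|_0+|Dq^\beta|_0+|D^2q^\beta|_0\le C_0/\varepsilon.\tag{8}$$
Fourth derivatives in the directions of the noise are measured by
$$\mathcal D^\beta\phi(x)=\sup\big\{|\partial_v^4\phi(x+y)|:\ vv^T\le a(L^\beta),\ |y|\le\varepsilon\big\}.$$

**Proposition A.1.** *Assume (8). Let $V\in C_b(\mathbb R^N)$ satisfy $|V(x)-V(y)|\le C_0(|x-y|+\varepsilon)$, and let $L^\beta V+q^\beta\ge0$ in distributions for all $\beta$. Then there is a smooth $W$ with $|W-V|_0\le C\varepsilon$ and $|D^jW|_0\le C_j\varepsilon^{1-j}$ for $j\ge1$, such that*
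$$L^\beta W+q^\beta+C\varepsilon\ge\varepsilon^{2+2\eta}\,\mathcal D^\beta W\qquad\text{for all }\beta.$$

We deduce this from an estimate along trajectories. Call a smooth function $\psi\ge0$ *flat* if
$$|\partial_v^j\psi|\le(|v|/\varepsilon)^j\psi\qquad\text{for }j=1,2\text{ and all }v.$$
Flatness is preserved by sums, positive multiples and convolution with positive measures. The probability density $\varrho$ proportional to $\exp(-\sqrt{1+|x|^2/\varepsilon^2})$ is flat.

A *controlled process* is defined as follows. Choose a step $\Delta$ with $1/\Delta\in\mathbb N$, and any initial law. On $[i\Delta,(i+1)\Delta)$ the control $\beta_s$ is constant, and is a Borel function of $X_{i\Delta}$ with countably many values. On that interval $X$ moves as the Lévy process with generator $L^{\beta_s}$.

**Proposition A.2.** *Assume (8). Let $V$ and the $q^\beta$ be smooth, with derivatives of every order $j\ge0$ bounded uniformly in $\beta$. Suppose that $|D^jV|_0\le C_0\varepsilon^{1-j}$ for $1\le j\le4$, and that every $g^\beta=L^\beta V+q^\beta$ is flat. Then every controlled process satisfies*
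$$\varepsilon^{2+\eta}\,\mathbb E\int_0^1\mathcal D^{\beta_s}(\mathsf NV)(X_s)\,ds\le e^{-1}\Big(\varepsilon+\mathbb E\int_0^1g^{\beta_s}(X_s)\,ds\Big).$$

This is proved in Appendix B.

*Proof of Proposition A.1.*

1. Add the pair $(0,0)$ to the family, and put $\mathsf R\phi=\mathsf N(\varrho*\phi)$. The function $g^\beta=L^\beta(\varrho*V)+\varrho*q^\beta$ is the convolution of $\varrho$ with a positive measure, so it is flat. Thus Proposition A.2 applies to $\varrho*V$ and $\varrho*q^\beta$, with a larger $C_0$. The kernels are even, so (8) gives $|\varrho*q^\beta-q^\beta|+|\mathsf Rq^\beta-q^\beta|\le C\varepsilon$.

2. Let $r^\beta=g^\beta-\varepsilon^{2+\eta}\mathcal D^\beta(\mathsf RV)$. For fixed $\varepsilon$ these functions are uniformly bounded and uniformly Lipschitz. By contraction, the equation
$$Y_\Delta=\inf_\beta\Big\{\int_0^\Delta e^{-s}e^{sL^\beta}r^\beta ds+e^{-\Delta}e^{\Delta L^\beta}Y_\Delta\Big\}\tag{9}$$
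has a bounded solution, which is Lipschitz uniformly in $\Delta$. The pair $(0,0)$ shows that $Y_\Delta\le0$.

The expressions in braces are equi-Lipschitz, so there are almost minimizing Borel feedbacks with countably many values. Hence $Y_\Delta(x)$ is the infimum of $\mathbb E\int_0^\infty e^{-s}r^{\beta_s}(X_s)ds$ over controlled processes started at $x$. By Proposition A.2, the interval $[i,i+1]$ contributes at least $-e^{-i-1}\varepsilon$. Therefore $-\varepsilon\le Y_\Delta\le0$.

3. Along a sequence $\Delta\to0$, $Y_\Delta$ converges locally uniformly to some $Y$. Fix $\beta$ in (9), subtract the last term, divide by $\Delta$ and pass to the limit. This gives $Y-L^\beta Y\le r^\beta$ in distributions. So $V'=\varrho*V+Y$ satisfies
$$|V'-V|_0\le C\varepsilon,\qquad L^\beta V'+q^\beta+C\varepsilon\ge\varepsilon^{2+\eta}\mathcal D^\beta(\mathsf RV).\tag{10}$$

4. The function $V'$ satisfies the hypotheses of the proposition, with $q^\beta+C\varepsilon$ and a larger $C_0$. We may therefore define $V_0=V$ and $V_{j+1}=V_j'$ for $j<m=\lceil2/\eta\rceil$.

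Put $W_j=\mathsf R^{m-j+1}V_j$. Apply $\mathsf R^{m-j}$ to (10) and use $\mathsf R\mathcal D^\beta\phi\ge\mathcal D^\beta\mathsf R\phi$. We obtain
$$L^\beta W_{j+1}+q^\beta+C\varepsilon\ge\varepsilon^{2+\eta}\mathcal D^\beta W_j\quad(j<m),\qquad L^\beta W_0+q^\beta+C\varepsilon\ge0 .$$
Let $W=\sum_{j=0}^mp_jW_j$, where the $p_j$ are proportional to $\varepsilon^{\eta j}$ and sum to one. Then
$$L^\beta W+q^\beta+C\varepsilon\ge\varepsilon^{2+2\eta}\sum_{j<m}p_j\mathcal D^\beta W_j\ge\varepsilon^{2+2\eta}\big(\mathcal D^\beta W-Cp_m\varepsilon^{-3}\big).$$
Since $p_m\le\varepsilon^2$, this is the required inequality. The other bounds hold for each $W_j$, and hence for $W$. □

*Proof of Lemma 2.6.* Choose $\eta\in(0,1)$ with $1+2\eta\le1/\alpha$. For small $\varepsilon$, the operators $L^{\vartheta,z}_{\mathcal A}$ belong to $\mathcal L$. We omit the index $\vartheta$ on the coefficients.

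1. Let $\hat v(x)=\max_y\{v(y)-\varepsilon^{\gamma-2}|x-y|^2\}$. Every maximizer satisfies $|x-y|\le C\varepsilon$. Hence $|\hat v-v|_0\le C\varepsilon^\gamma$, and $\hat v$ is semiconvex with Lipschitz constant at most $C\varepsilon^{\gamma-1}$.

Let $\hat v$ be twice differentiable at $x$, and let $y$ be the maximizer. Then $D\hat v(x)=Dv(y)$. Choose $y'$ with $|y'-y|\le\varepsilon$ and $F^{\vartheta,y'}_{\mathcal A}v(y)\le0$. For any $z$, the function
$$\xi\mapsto\hat v(x+\sigma(z)\xi)-v(y+\sigma(y')\xi)+\varepsilon^{\gamma-2}|x-y+(\sigma(z)-\sigma(y'))\xi|^2$$
has a global minimum at $0$, so $\mathcal A$ is nonnegative on it. With $r=\min(|z-y'|,1)$, (5) and (A1) give
$$L^{\vartheta,z}_{\mathcal A}\hat v(x)\ge L_{\mathcal A}^{\vartheta,y'}v(y)-C(\varepsilon^{\gamma-2}r^2+\varepsilon^{\gamma-1}r)\ge(cv-f)(z)-C\varepsilon^{\gamma-2}(\varepsilon^2+r^2).$$
In the last step we used $r^\gamma\le\varepsilon^{\gamma-2}(\varepsilon^2+r^2)$. Moreover $r^2\le C(\varepsilon^2+\chi(x-z))$, where $\chi(x)=|x|^2/(1+|x|^2)$.

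2. For $\beta=(\vartheta,z)$, set $V=\varepsilon^{1-\gamma}\hat v$, $L^\beta=L_{\mathcal A}^{\vartheta,z}$ and
$$q^\beta(x)=\varepsilon^{1-\gamma}(f-cv)(z)+C\big(\varepsilon+\chi(x-z)/\varepsilon\big).$$
By step 1, $L^\beta V+q^\beta\ge0$ almost everywhere. The singular part of $D^2V$ is nonnegative, so the inequality holds in distributions. Let $W$ be given by Proposition A.1.

3. If $|\xi|=1$, then $\sigma\xi(\sigma\xi)^T\le\sigma\sigma^T$. Taylor's formula and (5) therefore give
$$|L_{\mathcal A'}^{\vartheta,z}W-L_{\mathcal A}^{\vartheta,z}W|\le P\varepsilon^{2/\alpha}\mathcal D^\beta W\le\varepsilon^{2+2\eta}\mathcal D^\beta W.$$
Hence $L^{\vartheta,z}_{\mathcal A'}W+q^\beta+C\varepsilon\ge0$. For $|x-z|\le\varepsilon$ this implies $F_{\mathcal A'}^{\vartheta,z}(\varepsilon^{\gamma-1}W)(x)\le C\varepsilon^\gamma$. By (A2), $w=\varepsilon^{\gamma-1}W-C\varepsilon^\gamma/\lambda$ has the required properties. □

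## B. Proof of Proposition A.2

Neither the equation nor the scheme appears here, so the letters $k,\lambda,\alpha,\nu$ are reused. Set
$$\Lambda=\log(1/\varepsilon),\qquad\kappa=\lfloor\varepsilon^{-\eta/(N+17)}\rfloor,\qquad\bar\mu=\kappa^{-N-8}.$$
Every fixed power of $\Lambda$ is $o(\kappa)$. We write $L_s,q_s,g_s,a_s,b_s$ for the objects attached to $\beta_s$, and
$$\mathcal G=\varepsilon+\mathbb E\int_0^1g_s(X_s)\,ds .$$

A flat function satisfies $\psi(x+y)\le e^{|y|/\varepsilon}\psi(x)$. Hence $\mathsf N[C\varepsilon^2I]\psi$ is comparable to $\psi$. Gronwall's lemma also gives
$$e^L\psi\le(1+C't/\varepsilon^2)\psi\qquad\text{if }|a(L)|+|b(L)|\le Ct\text{ and }t\le\varepsilon^2.\tag{11}$$

We first compare $e^L$ with a Gaussian convolution. Put $\Sigma_L=\varepsilon^2I+a(L)$ and $|v|_L=|\Sigma_L^{-1/2}v|$.

**Lemma B.1.** *Fix $\nu>0$. Let $L,L'\in\mathcal L$ have covariances bounded by $C$ and drifts bounded by $C\varepsilon$. Let $\phi$ be bounded, $\psi$ bounded and flat, $0\le j\le4$ and $|y|\le\varepsilon$. The constant $C'$ below may depend on $\nu$.*

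*(a) If $2\Sigma_L\le\Sigma\le K\Sigma_L$, then*
$$|\partial_{v_1}\cdots\partial_{v_j}\mathsf Ne^L\phi(x+y)|\le C'K^{N/2}\prod_i|v_i|_L\,\big(\mathsf N[\Sigma]|\phi|(x)+\varepsilon^\nu|\phi|_0\big).$$

*(b) $\mathsf N[C\varepsilon^2I+a(L)]\psi\le C'(e^L\psi+\varepsilon^\nu|\psi|_0)$.*

*(c) If $2a(L)\le a(L')+C\varepsilon^2I$ and $\Sigma_{L'}\le C\Sigma_L$, then*
$$|\partial_{v_1}\cdots\partial_{v_j}\mathsf Ne^L\psi(x+y)|\le C'\prod_i|v_i|_L\,\big(e^{L'}\psi(x)+\varepsilon^\nu|\psi|_0\big).$$

*Proof.* Write $\mathsf Ne^L\phi(x)=\int\phi(x+b(L)+\Sigma_L^{1/2}\zeta)p(\zeta)d\zeta$. With $\xi'=\Sigma_L^{-1/2}\xi$, the characteristic function of $p$ is
$$\hat p(\xi)=e^{-|\xi|^2/2+r(\xi)},\qquad r(\xi)=\sum_{m\ge3}\int\frac{(i\xi'\cdot w)^m}{m!}\pi(dw).$$
Here $|w|_L\le\varepsilon^\eta$ and $\int|w|_L^2d\pi\le N$.

If $|\xi'|\le\varepsilon^{-1-\eta}$, the inequality $1-\cos s\ge s^2/3$ on $[-1,1]$ gives $|\hat p|\le e^{-|\xi|^2/3}$. Otherwise we use $|\hat p|\le e^{-\varepsilon^2|\xi'|^2/2}$. So the region $|\xi|\ge\varepsilon^{-\eta/6}$ contributes less than any power of $\varepsilon$ to $\int|\xi|^j|\hat p|$.

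In the remaining region $|r|\le C\varepsilon^{\eta/2}$. Truncate the series for $r$ and for $e^r$, and invert the Fourier transform. Let $p_0$ be the standard Gaussian density. For any $\nu'$ we obtain a polynomial $R$, of bounded degree and with coefficients $O(\varepsilon^\eta)$, such that
$$|D^j(p-(1+R)p_0)|_0\le C'\varepsilon^{\nu'}.$$
By differentiating the Gaussian factor $\mathsf N$ we also have $\int|\zeta|^2|D^jp|\le C\varepsilon^{-j}$. Splitting at $|\zeta|=\varepsilon^{-\nu'/(2N)}$, with $\nu'$ large, shows that the same difference is $O(\varepsilon^\nu)$ in $L^1$.

The functions $|D^j((1+R)p_0)|$ and their bounded translates are at most a constant times the Gaussian density of covariance $2I$. That density is at most $K^{N/2}$ times the one of covariance $\Sigma_L^{-1/2}\Sigma\Sigma_L^{-1/2}$. Since $|y+b(L)|_L\le C$, (a) follows.

Next, $|R|\le1/2$ on a ball whose radius is a negative power of $\varepsilon$. So $p\ge p_0/2$ up to an error $O(\varepsilon^\nu)$ in $L^1$. Together with flatness this gives (b). Finally, (c) follows from (a) with $\Sigma=(C+2)\varepsilon^2I+a(L')$, and from (b) for $L'$. □

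Below, the terms $\varepsilon^\nu$ are multiplied only by powers of $1/\varepsilon$ that do not depend on $\nu$. We fix $\nu$ so large that they are absorbed by the other error terms, and we omit them.

**Heights.** Call a pair $Z=(L,q)$ with $L\in\mathcal L$ *admissible* if $g_Z=LV+q$ is flat. Say that it has *size $t$* if
$$|a(L)|+|b(L)|\le Ct,\qquad|q|_0+|Dq|_0+|D^2q|_0\le Ct/\varepsilon.$$
The *height* of an admissible pair is the flat function
$$G[Z]=\int_0^1e^{\lambda L}g_Z\,d\lambda=e^LV-V+\int_0^1e^{\lambda L}q\,d\lambda.\tag{12}$$
If $Z$ has size $t$, then $G[Z]\le Ct/\varepsilon$. Also, $G[\mu Z]=\int_0^\mu e^{\lambda L}g_Zd\lambda$ is nondecreasing in $\mu$.

For pairs of sizes $t$ and $t'$ we have $|L'q|\le Ctt'/\varepsilon$. The second formula in (12) therefore gives, for admissible $Z,Z'$ of size $t$,
$$G[Z+Z']=G[Z]+e^LG[Z']+O(t^2/\varepsilon),\tag{13}$$
$$L_sG[Z]=e^Lg_s-g_s+O(t/\varepsilon).\tag{14}$$
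Likewise, if $Z$ depends on $s$ and its derivative $\dot Z$ is admissible of size $\mu$, then
$$\partial_sG[Z]=e^Lg_{\dot Z}+O(\mu t/\varepsilon).\tag{15}$$

**Blocks.** Let $\omega_s\in\{0,1\}$ be determined by the control up to time $s$. Assume $\int_0^1\omega_sds\le\tau_0$ for a constant $\tau_0\in[\varepsilon^2,1]$. Put $\tau_k=\tau_0\kappa^{-k}$, and let $k_*$ be the last index with $\tau_k\ge\varepsilon^2$. Then $k_*\le C$.

We define nested partitions of $[0,1]$ into random intervals, called blocks. A block $J$ of level $k$ will satisfy $\int_J\omega\le\tau_k$. The only block of level $0$ is $[0,1]$.

Given $J$ of level $k$, put $A^J(s)=\int_{J\cap[0,s]}\omega_ra_rdr$, and divide $J$ into consecutive *stages*. For a stage starting at $s_0$, set
$$B=\varepsilon^2I+A^J(s_0),\qquad\alpha_s=\omega_s\operatorname{tr}[B^{-1}a_s].$$
The stage ends when $\int_{s_0}^s\alpha$ reaches $1$, or at the end of $J$. Each completed stage at least doubles $\det(\varepsilon^2I+A^J)$, so $J$ has at most $C\Lambda$ stages.

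Cut each stage when $\int_{s_0}^s(\alpha+\omega/\tau_k)$ reaches $i/\kappa$, for $1\le i<2\kappa$. This gives $2\kappa$ blocks $I_i$ of level $k+1$, with
$$\int_{I_i}\alpha\le1/\kappa,\qquad\int_{I_i}\omega\le\tau_{k+1}.$$
We allow trivial stages and blocks, so that their numbers are deterministic. There are at most $(C\Lambda\kappa)^k$ blocks of level $k$.

All these objects, and those built from them below, depend only on the past of the control. On each interval $[i\Delta,(i+1)\Delta)$ they are known at time $i\Delta$. Dynkin's formula therefore applies to the random test functions that we use. Under an expectation, functions are evaluated at the current position of $X$.

Lemma B.1 requires small drifts, so we remove part of the drift on long blocks. Choose $C_1$ so large that $C_1-b_s\cdot DV$ is always flat. For $J$ of level $k$, put
$$\theta_k=(1-\varepsilon/\tau_k)^+,\qquad Z^J(s)=\int_{J\cap[0,s]}\omega_r\big[(L_r,q_r)+\theta_k(-b_r\cdot D,\,C_1)\big]dr.$$
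This pair is admissible of size $\tau_k$. Its operator $L^J(s)$ has covariance $A^J(s)$ and drift at most $C\varepsilon$. Since $\theta_k\le\tau_k/\varepsilon$, (14) and (15) give, for $\mu\le1$,
$$(\partial_s+L_s)G[\mu Z^J(s)]=(1+\mu\omega_s)e^{\mu L^J(s)}g_s-g_s+O(\mu\tau_k/\varepsilon).\tag{16}$$
Define
$$H^J(\mu)=\sup_T\mathbb E\,G[\mu Z^J(T)](X_T),$$
where $T$ runs over stopping times with values in $J$.

**Lemma B.2.** *For $0\le k\le k_*$ and $0<\mu\le\bar\mu$,*
$$\sum_{J\text{ of level }k}H^J(\mu)\le\kappa\Lambda^C\,\frac{\mu\tau_k}{\varepsilon^2}\,\mathcal G .$$

*Proof.* For $k=0$, use $G[\mu Z^J]\le C\mu\tau_0/\varepsilon$. If $\mu\tau_k\le\varepsilon^2$, then by (11) and $\tau_k\ge\varepsilon^2$ the right side of (16) is at most $C\mu\tau_k\varepsilon^{-2}(g_s+\varepsilon)$. In that case Dynkin's formula gives the claim.

It remains to pass from level $k$ to level $k+1$ when $t:=\mu\tau_{k+1}>\varepsilon^2$. The point is to lose only a power of $\Lambda$, and no power of $\kappa$.

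**1. The frozen pair.** Fix a block $J$ of level $k$ and one of its stages $[s_0,s_1]$, with blocks $I_1,\dots,I_{2\kappa}$. Let $Z_*=Z^J(s_0)$, with operator $L_*$ and covariance $A_*$. Put
$$g_*=g_{Z_*},\qquad G_\lambda=G[\lambda Z_*],\qquad\mu_1=5N\mu/\kappa,\qquad\mu_2=\mu/\kappa^2,$$
$$R=\frac{t^2}\varepsilon+\mathbb E\int_{s_0}^{s_1}\Big(g_s+\frac t\varepsilon\Big)ds,\qquad \mathcal H=\kappa R+\sum_{\substack{\lambda=2^j\mu_2\le32\mu_1\\ j\ge0}}\frac{\mu_1}{\lambda}H^J(\lambda).$$
Then $\kappa H^J(\mu_2)\le\mathcal H$, and $H^J(\lambda)\le C\mathcal H$ for $\lambda\le16\mu_1$.

For $\lambda\le16\mu_1$ the pair $\lambda Z_*$ has size $t$. For such $\lambda$ and any stopping time $T\in[s_0,s_1]$,
$$\mathbb EG_\lambda(X_T)\le H^J(\lambda)+CR,\qquad\mathbb E\int_{s_0}^{s_1}e^{\lambda L_*}g_s\,ds\le H^J(\lambda)+CR.\tag{17}$$
The first bound follows from (13), because $Z^J(T)-Z_*$ is admissible. The second follows from the first, (14) and Dynkin's formula. We shall prove
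$$\sum_iH^{I_i}(\mu)\le C\mathcal H.\tag{18}$$

**2. Moving covariances.** On $[s_0,s_1]$ define $\Gamma_i$ by $\Gamma_i(s_0)=0$ and
$$\dot\Gamma_i=\omega_s\Big(5\mu\mathbf 1_{I_i}a_s-\frac\kappa2\big(a_sB^{-1}\Gamma_i+\Gamma_iB^{-1}a_s\big)\Big).$$
The homogeneous equation preserves nonnegativity, so $\Gamma_i\ge0$. The equation for $\sum_i\Gamma_i$ has the stationary solution $5\mu B/\kappa$. Hence, with $\gamma_i=\operatorname{tr}[B^{-1}\Gamma_i]$,
$$\sum_i\Gamma_i\le\frac{5\mu}\kappa B,\qquad\sum_i\gamma_i\le\mu_1.\tag{19}$$

We also have
$$2\mu A^{I_i}(s)\le\Gamma_i(s)\le20\mu A^{I_i}(s)\qquad(s\in I_i).\tag{20}$$
To see this, fix $p\in\mathbb R^N$ and solve $\dot p_r=\frac\kappa2\omega_rB^{-1}a_rp_r$ with $p_s=p$. Put $\|p_\cdot\|^2=\int_{I_i\cap[0,s]}\omega_r\,p_r^Ta_rp_r\,dr$. Then $p^T\Gamma_i(s)p=5\mu\|p_\cdot\|^2$, while the constant path satisfies $\|p\|^2=p^TA^{I_i}(s)p$. By Cauchy-Schwarz,
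$$\|p_\cdot-p\|\le\frac\kappa2\Big(\int_{I_i}\alpha\Big)\|p_\cdot\|\le\tfrac12\|p_\cdot\|,$$
and (20) follows.

Next, let $\psi$ be flat and $\mu_2\le\lambda\le2\mu_1$. We claim that
$$(I-\mathsf N[\Gamma_i])\,\mathsf Ne^{\lambda L_*}\psi\le C\frac{\gamma_i}\lambda e^{4\lambda L_*}\psi,\tag{21}$$
and that the absolute value of the left side obeys the same bound when $\gamma_i\le\lambda$.

If $\gamma_i>\lambda$, drop the negative term and use Lemma B.1(c) with $j=0$. If $\gamma_i\le\lambda$, write
$$\mathsf N[\Gamma_i]-I=\frac12\int_0^1\operatorname{tr}[\Gamma_iD^2]\,\mathsf N[r\Gamma_i]\,dr.$$
Apply Lemma B.1(c) with $j=2$, $L=\lambda L_*+\frac r2\operatorname{tr}[\Gamma_iD^2]$ and $L'=4\lambda L_*$. This is allowed because $\Gamma_i\le\lambda B$. Since $\Sigma_L\ge\lambda B$, we have $\operatorname{tr}[\Sigma_L^{-1}\Gamma_i]\le\gamma_i/\lambda$, which proves the claim.

**3. The basic identity.** Let
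$$U=\mathsf Ne^{\mu_2L_*}G_{\mu_1}=\int_{\mu_2}^{\mu_1+\mu_2}\mathsf Ne^{\lambda L_*}g_*\,d\lambda,\qquad U_i=(I-\mathsf N[\Gamma_i])U.$$
Then $U_i=0$ at time $s_0$. With $m_i=\frac12\operatorname{tr}[\dot\Gamma_iD^2\mathsf N[\Gamma_i]U]$, (14) gives
$$\begin{aligned}(\partial_s+L_s)U_i={}&\mathsf N[\Gamma_i]\mathsf Ne^{\mu_2L_*}g_s-\mathsf Ne^{\mu_2L_*}g_s\\&+(I-\mathsf N[\Gamma_i])\mathsf Ne^{(\mu_1+\mu_2)L_*}g_s-m_i+O(t/\varepsilon).\end{aligned}$$
We want to bound the first term on the right. Apply Dynkin's formula on $[s_0,s_1]$ and sum over $i$.

By (17), the second term and the error term contribute at most $C\kappa(H^J(\mu_2)+R)\le C\mathcal H$. By (19) and (21), the absolute values of the third terms sum to at most $Ce^{4(\mu_1+\mu_2)L_*}g_s$. By (17), this also contributes at most $C\mathcal H$.

At the final time, (19) and (21) give
$$\sum_iU_i\le C\mu_1\int_{\mu_2}^{2\mu_1}e^{4\lambda L_*}g_*\frac{d\lambda}\lambda\le C\sum_{\substack{\lambda=2^j\mu_2\le2\mu_1\\ j\geq 0}}\frac{\mu_1}\lambda G_{8\lambda}.$$
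By (17), the expectation of this sum is at most $C\mathcal H$. Hence
$$\sum_i\mathbb E\int_{s_0}^{s_1}\mathsf N[\Gamma_i]\mathsf Ne^{\mu_2L_*}g_s\,ds\le C\mathcal H+\sum_i\mathbb E\int_{s_0}^{s_1}|m_i|\,ds.\tag{22}$$

**4. The terms $m_i$.** These are small because each contains a derivative in a direction of the current noise.

Put $\psi=G_{\mu_1}+t^2/\varepsilon$. This function is flat and $|\log\psi|\le C\Lambda$. Let
$$L=\mu_2L_*+\tfrac12\operatorname{tr}[\Gamma_iD^2],\qquad\phi=\mathsf Ne^L\psi,\qquad\Sigma=4\varepsilon^2I+4\mu_1A_*.$$
Then $\phi-\mathsf N[\Gamma_i]U$ is constant. Also $2\Sigma_L\le\Sigma\le C\kappa\Sigma_L$ and $\Sigma_L\ge\mu_2B$.

Write $\dot\Gamma_i=\omega_s(Qa_s+a_sQ^T)$ with $Q=\frac{5\mu}2\mathbf 1_{I_i}I-\frac\kappa2\Gamma_iB^{-1}$. By (19),
$$|Qv|_L\le C\kappa\mu^{1/2}|B^{-1/2}v|,\qquad|v|_L\le\kappa\mu^{-1/2}|B^{-1/2}v|.$$
Let $\sum_lv_lv_l^T$ be the diffusion matrix of $L_s$, and $\pi$ its jump measure. Then
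$$m_i=\omega_s\Big(\sum_l\partial_{Qv_l}\partial_{v_l}\phi+\int\partial_{Qw}\partial_w\phi\,\pi(dw)\Big).$$

In the integral, replace $\partial_w\phi$ by $\phi(\cdot+w)-\phi$. By Taylor's formula, Lemma B.1(a) with $j=3$, and $|w|_L\le\varepsilon^\eta$, this changes $m_i$ by at most $C\kappa^{N/2+2}\varepsilon^\eta\alpha_s\mathsf N[\Sigma]\psi$.

For what remains, apply Lemma B.1(a) with $j=1$ to the functions $\partial_{v_l}\psi$ and $\psi(\cdot+w)-\psi$. By Cauchy-Schwarz we get the bound $C\kappa^{N/2+1}\mu^{1/2}\mathsf N[\Sigma]\sqrt{\alpha_s\mathcal E_s}$, where
$$\mathcal E_s=\sum_l|\partial_{v_l}\psi|^2+\int|\psi(\cdot+w)-\psi|^2\pi(dw).$$
Both $\mu^{1/2}$ and $\varepsilon^\eta$ are at most $\kappa^{-N/2-4}$. Therefore
$$|m_i|\le C\kappa^{-2}\,\mathsf N[\Sigma]\big(\alpha_s\psi+\mathcal E_s/\psi\big).\tag{23}$$

By Lemma B.1(b) and (14),
$$\mathsf N[\Sigma]\psi\le C(G_{5\mu_1}+t^2/\varepsilon),\qquad\mathsf N[\Sigma]|L_s\psi|\le C\big(e^{5\mu_1L_*}g_s+e^{4\mu_1L_*}g_s+t/\varepsilon\big).$$
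Since $\int_{s_0}^{s_1}\alpha\le1$, a time change and (17) give $\mathbb E\int_{s_0}^{s_1}\alpha_s\mathsf N[\Sigma]\psi\,ds\le C\mathcal H$.

Since $\psi(\cdot+w)\le e\psi$, the convexity of $x\log x$ gives
$$\frac{\mathcal E_s}{2e\psi}\le L_s(\psi\log\psi)-(1+\log\psi)L_s\psi .$$
Apply $\mathsf N[\Sigma]$, which is fixed during the stage, and then Dynkin's formula and (17). We obtain $\mathbb E\int_{s_0}^{s_1}\mathsf N[\Sigma](\mathcal E_s/\psi)\,ds\le C\Lambda\mathcal H$.

By (23), the last sum in (22) is at most $C\kappa^{-1}\Lambda\mathcal H$. So the left side of (22) is at most $C\mathcal H$.

**5. The heights at level $k+1$.** Using (13) in both orders,
$$G[\mu Z^{I_i}(s)]\le G_{\mu_2/2}+e^{\mu_2L_*/2}G[\mu Z^{I_i}(s)]+Ct^2/\varepsilon.$$
The second term on the right vanishes at the start of $I_i$. By (16), its image under $\partial_s+L_s$ is at most
$$2e^{\mu_2L_*/2+\mu L^{I_i}(s)}g_s+Ct/\varepsilon\le C\,\mathsf N[\Gamma_i]\mathsf Ne^{\mu_2L_*}g_s+Ct/\varepsilon.$$
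The last inequality uses (20), flatness, and Lemma B.1(c) with $j=0$. Dynkin's formula, (17) and step 4 now give
$$\sum_iH^{I_i}(\mu)\le C\kappa\big(H^J(\mu_2)+R\big)+C\mathcal H,$$
which is (18).

**6. Summation.** There are at most $\Lambda^C\kappa^k$ stages at level $k$. Since $\kappa^kt\le1$ and $t>\varepsilon^2$, the numbers $R$ sum to at most $\Lambda^Ct\varepsilon^{-2}\mathcal G$.

The sum over $\lambda$ in $\mathcal H$ has at most $C\Lambda$ terms, all with $\lambda\le\bar\mu$. For each of them, the induction hypothesis and $\mu_1\tau_k=5Nt$ give
$$\sum_J\frac{\mu_1}\lambda H^J(\lambda)\le C\kappa\Lambda^Ct\varepsilon^{-2}\mathcal G.$$
Each $J$ has at most $C\Lambda$ stages. Summing (18) therefore proves the claim at level $k+1$, with a larger power of $\Lambda$. Since $k_*\le C$, the lemma follows. □

*Proof of Proposition A.2.*

**1. Good times.** For a time $s$, let $J_k$ be the block of level $k$ containing it. Call $s$ *good* if $\omega_s=1$ and
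$$\operatorname{tr}\big[(\varepsilon^2I+A^{J_k}(s))^{-1}a_s\big]\le\kappa^2/\tau_k\qquad\text{for all }k\le k_*.$$
The integral over a block of $\omega_s$ times this trace is the increment of $\log\det(\varepsilon^2I+A^J)$, which is at most $C\Lambda$. So the times with $\omega_s=1$ that are not good have measure at most
$$\sum_{k\le k_*}(C\Lambda\kappa)^k\,C\Lambda\,\tau_k\kappa^{-2}\le\tau_0/\kappa.\tag{24}$$

**2. The estimate at a good time.** Let $s$ be good and $\mu=\bar\mu/2$. Put $Z^k=Z^{J_k}(s)$ for $k\le k_*$ and $Z^{k_*+1}=0$, with operators $L^k$. Since $\theta_k\ge\theta_{k+1}$, the pair $Y^k=\mu(Z^k-Z^{k+1})$ is admissible of size $\mu\tau_k$. By (12),
$$V=e^{\mu L^0}V-\sum_{k=0}^{k_*}e^{\mu L^{k+1}}\big(G[Y^k]-\bar q_k\big),\qquad|D^2\bar q_k|_0\le C\mu\tau_k/\varepsilon,$$
where $\bar q_k$ is the last integral in (12) for $Y^k$.

If $vv^T\le a_s$, then $|v|^2_{\mu L^k}\le\kappa^2/(\mu\tau_k)$ for all $k\le k_*+1$. For the last index this follows from $\tau_{k_*+1}<\varepsilon^2$.

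Apply $\partial_v^4\mathsf N$ to the decomposition of $V$. In the terms containing $V$ or $\bar q_k$, put two derivatives on that function and use Lemma B.1(a) with $j=2$. In the others, use Lemma B.1(c) with $j=4$ and $L'=2\mu L^{k+1}$. Since $2\mu Z^k=2\mu Z^{k+1}+2Y^k$, (13) gives
$$e^{2\mu L^{k+1}}G[Y^k]\le G[\bar\mu Z^k]+C\mu^2\tau_k^2/\varepsilon.$$
We conclude that
$$\mathcal D^{\beta_s}(\mathsf NV)\le\frac{C\kappa^2}{\mu\tau_0\varepsilon}+\frac{C\kappa^6}\varepsilon+C\sum_{k\le k_*}\frac{\kappa^6}{(\mu\tau_k)^2}G[\bar\mu Z^k].$$

For $J$ of level $k$, a time change gives $\mathbb E\int_J\omega_sG[\bar\mu Z^J(s)]\,ds\le\tau_kH^J(\bar\mu)$. By Lemma B.2,
$$\mathbb E\int_{\{s\text{ good}\}}\mathcal D^{\beta_s}(\mathsf NV)\,ds\le\kappa^7\Lambda^C\bar\mu^{-1}\varepsilon^{-2}\mathcal G\le\kappa^{N+16}\varepsilon^{-2}\mathcal G.\tag{25}$$

**3. Exhaustion.** Start with $\omega\equiv1$ and $\tau_0=1$. Then replace $\omega$ by the indicator of the times with $\omega_s=1$ that are not good, and replace $\tau_0$ by $\tau_0/\kappa$. This is allowed by (24), and because the new indicator again depends only on the past of the control.

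After a bounded number of rounds, the remaining times have measure less than $\varepsilon^2$. Since $|D^4V|_0\le C\varepsilon^{-3}$, they contribute at most $C/\varepsilon\le C\varepsilon^{-2}\mathcal G$. Adding the bounds (25), we get
$$\varepsilon^{2+\eta}\,\mathbb E\int_0^1\mathcal D^{\beta_s}(\mathsf NV)\,ds\le C\varepsilon^\eta\kappa^{N+16}\mathcal G\le C\kappa^{-1}\mathcal G\le e^{-1}\mathcal G$$
for small $\varepsilon$. □

## References

[1] Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári, Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24** (2011).

[2] G. Barles and E.R. Jakobsen, On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations. *ESAIM: M2AN* **36** (2002) 33–54.

[3] G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for Hamilton-Jacobi-Bellman equations. *SIAM J. Numer. Anal.* **43** (2005) 540–558.

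[4] G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations. *Math. Comp.* **76** (2007) 1861–1893.

[5] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second-order equations. *Asymptotic Anal.* **4** (1991) 271–283.

[6] R.N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions.* Wiley, New York (1976).

[7] J.-M. Bismut, *Large Deviations and the Malliavin Calculus.* Birkhäuser, Boston (1984).

[8] F. Camilli and M. Falcone, An approximation scheme for the optimal control of diffusion processes. *RAIRO Modél. Math. Anal. Numér.* **29** (1995) 97–122.

[9] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992) 1–67.

[10] K. Debrabant and E.R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.* **82** (2013) 1433–1462.

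[11] E.R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* **24** (2019), no. 59.

[12] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations. *St. Petersburg Math. J.* **9** (1997) 639–650.

[13] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Relat. Fields* **117** (2000) 1–16.

[14] N.V. Krylov, The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Appl. Math. Optim.* **52** (2005) 365–399.

[15] J.L. Menaldi, Some estimates for finite difference approximations. *SIAM J. Control Optim.* **27** (1989) 579–607.

[16] A. Picarelli and C. Reisinger, Probabilistic error analysis for some approximation schemes to optimal control problems. *Systems Control Lett.* **137** (2020); arXiv:1810.04691.

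[17] Y. Song, A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. Preprint, arXiv:2610.15419 (2026).

[18] H. Xu and X. Yue, Error bounds for boundary-stopped positive cubature schemes for Hamilton–Jacobi–Bellman equations. Preprint, arXiv:2609.17186 (2026).
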